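# A Short Proof of Linear Convergence for Federated Learning with Mixed-Type Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the FedMT paper asserts that federated averaging with mixed-type labels converges linearly on a wide ReLU network. We prove it with two short lemmas, using no outside results beyond the Hoeffding and Chernoff bounds. The key is to control the slopes of the network one row at a time, so that it does not matter that different centers hold different weights.

The printed statement needs care. With softmax outputs its kernel is always singular, so it holds only vacuously, and we show that no positive rate could be substituted. We therefore prove the substantive version, for the squared loss on the network outputs and the kernel of that loss. We obtain the stated orders of width and step size and the stated rate.

## 1 Introduction

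In federated learning (FL), centers take several gradient steps on their own data and then average their models (McMahan et al., 2017). FedMT (Anonymous, n.d.) lets the centers use different labeling criteria. Its Theorem 3.4 concerns $C$ clients and a server, $P=N+nK$ samples, $t$ local steps, and a ReLU network of width $M$. Let $\lambda$ and $\kappa$ be the least eigenvalue and the condition number of the initial neural tangent kernel (NTK). The theorem says that if

$$M=\Omega\big(\lambda^{-4}P^4\log(P/\delta)\big),\qquad \eta_{\rm local}=O\big(\lambda/(\kappa tP^2)\big),\qquad \eta_{\rm agg}=O(1),\tag{1}$$

then, with probability at least $1-\delta$,

$$\mathcal L(u(r))\le\Big(1-\frac{\eta_{\rm agg}\eta_{\rm local}\lambda t}{2C}\Big)^r\mathcal L(u(0))\qquad\text{for all }r\ge0.\tag{2}$$

The loss is not smooth, and the gradients being averaged are computed at different points. The established analysis handles this by following asymmetric kernel matrices through every local step. We ask:

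*Can one estimate handle both difficulties, without following the kernel during training?*

**Problem Setting:** We keep the network, initialization, label weights and algorithm of FedMT. We make two corrections to its formulation and justify both in Appendix A. First, the squared loss is applied before the softmax. Second, the sample-size normalization in the loss also appears in the kernel.

**Contributions:** We give a complete proof of (2) from one counting argument (Lemma 3.3) and one expansion of a square (Lemma 3.4). The constants are explicit and $\kappa$ is not needed. We also settle the literal softmax statement (Proposition 3.7).

## 2 Related Work

**Federated learning.** FedMT says that its result follows Huang et al. (2021). Its appendix was not available to us, so we compare with that work, the closest proof we know. Huang et al. split each change in prediction between two sets of neurons and introduce two families of asymmetric Gram matrices. They bound four terms in the change of the loss, and separately bound the movement of each neuron. Our proof needs none of these Gram matrices, no four-term decomposition, and no separate movement lemma.

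Deng et al. (2022) treat deep ReLU networks using semi-smoothness, at a much larger width. Song et al. (2023) treat a different, multi-layer architecture. Bounding local drift by the loss at the start of a round, as we do, appears in Huang et al. and Deng et al. Viewing a round as an inexact gradient step is standard (e.g., Karimireddy et al., 2020).

**Neural Tangent Kernel (NTK).** The kernel is due to Jacot et al. (2018). We count activation changes by Gaussian anti-concentration, as in Du et al. (2019). From the centralized analyses of Oymak & Soltanolkotabi (2019; 2020) we take two ideas: control the Jacobian on a Euclidean ball, and pay for distance traveled with the decrease of the residual norm. The short centralized proof of Nguyen (2021) relies on training the output layer, which is frozen here. Our contribution is to arrange the known ingredients around a single row-wise estimate, which covers secants, gradients and all centers together.

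## 3 Methods

### 3.1 Preliminaries: Network and Algorithm

For $u=(u_1,\dots,u_M)\in\mathbb R^{dM}$ and $k\in[K]$, let

$$f_k(u,x)=\frac1{\sqrt M}\sum_{m=1}^M a_{km}\,\phi(u_m^\top x),\qquad \phi(z)=\max\{z,0\}.$$

Gradients use the convention $\phi'(0)=1$. Norms are Euclidean for vectors and spectral for matrices.

**Definition 3.1** (Initialization). *The vectors $u_m(0)\sim\mathcal N(0,I)$ and the uniform signs $a_{km}\in\{\pm1\}$ are independent. Only $u$ is trained.*

The index $c$ ranges over the $C$ clients and the server, with losses $\widehat R_c$. A round starts from $u_c(0)=u=u(r)$ and produces $u^+=u(r+1)$ by

$$u_c(\tau+1)=u_c(\tau)-\eta_{\rm local}\nabla\widehat R_c(u_c(\tau)),\qquad u^+=u+\frac{\eta_{\rm agg}}{C'}\sum_c\big(u_c(t)-u\big).$$

We allow either divisor $C'\in\{C,C+1\}$.

### 3.2 Problem Formulation

Center $c$ holds the samples indexed by $S_c$, and these sets partition $[P]$. Client $c$ has $N_c$ samples with multi-hot labels, and $N=\sum N_c$. The server has $nK$ samples with one-hot labels. Thus $y_i\in[0,1]^K$ and $P\ge\max\{K,2\}$. As is customary, inputs are normalized so that $0<\|x_i\|\le1$.

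Let $Q\in[0,1]^{J\times K}$ be the label correspondence matrix, with pseudoinverse $Q^+$. Let $T$ be the invertible, row-stochastic noise matrix. Put $q_k=\sum_j(Q^+)_{kj}$ and $p_k=\sum_{k'}(T^{-1})_{k'k}$. The losses in Eq. (5) of FedMT are

$$\widehat R_c(u)=\sum_{i\in S_c}\sum_{k=1}^K w_{ik}\big(g_k(u,x_i)-y_{ik}\big)^2,\qquad
w_{ik}=\begin{cases}q_k/N_c&\text{on client }c,\\ p_k/(nK)&\text{on the server,}\end{cases}\tag{3}$$

and $\mathcal L=(C+1)^{-1}\sum_c\widehat R_c$. We take $g=f$, except in Proposition 3.7.

Let $\Theta$ be the Gram matrix of the $PK$ gradients $\nabla g_k(u(0),x_i)$. Define

$$W=\operatorname{diag}(w_{ik}),\qquad G(0)=\Theta W,\qquad\lambda=\lambda_{\min}(G(0)),\qquad\omega=\sum_{i,k}w_{ik}.$$

The kernel $G(0)$ has the same eigenvalues as $\Theta^{1/2}W\Theta^{1/2}$. Hence $\lambda>0$ forces all weights to be positive, and we may assume that they are when proving convergence.

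### 3.3 Proposed Method

In this subsection and in the two lemmas we take $\omega=1$. The theorem will follow by rescaling. Define the weighted residual

$$F_{ik}(u)=\sqrt{w_{ik}}\,\big(f_k(u,x_i)-y_{ik}\big).$$

A subscript $c$ on a residual or matrix selects the rows with $i\in S_c$. Then $\widehat R_c=\|F_c\|^2$, and $\mathcal L$ is proportional to $\|F\|^2$.

Given $u$ and $v$, let $\theta_{im}\in[0,1]$ be the difference quotient of $\phi$ between $u_m^\top x_i$ and $v_m^\top x_i$. If these numbers coincide, use $\phi'$. Let $D(u,v)$ be the matrix whose row $(i,k)$ is

$$\sqrt{w_{ik}/M}\;\big(a_{km}\theta_{im}x_i^\top\big)_{m\in[M]}.$$

Then we have the exact identities

$$F(v)-F(u)=D(u,v)(v-u),\qquad\nabla\widehat R_c(u)=2D_c(u,u)^\top F_c(u).\tag{4}$$

**Definition 3.2** (Slope matrix). *A slope matrix over a set $B$ is a matrix each of whose rows is the corresponding row of $D(u,v)$ for some $u,v\in B$. The pair $u,v$ may vary from row to row.*

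Row $(i,k)$ has squared norm at most $w_{ik}$, so every slope matrix has norm at most $1$. In particular, each $F_c$ is $1$-Lipschitz.

Put $A=D(u(0),u(0))$. The matrix $AA^\top=W^{1/2}\Theta W^{1/2}$ is similar to $G(0)$, so

$$\sqrt\lambda\,\|z\|\le\|A^\top z\|\le\|z\|\qquad\text{for all }z.\tag{5}$$

### 3.4 Theoretical Analysis

Fix $\delta\in(0,1)$ and write $\ell=\log(2P/\delta)>1$.

**Lemma 3.3** (Slopes near initialization). *Let $\gamma=(\ell/M)^{1/4}$, and let $B$ be the closed ball of radius $\sqrt{\ell/\gamma}$ about $u(0)$. With probability at least $1-\delta$, we have $\|F(u(0))\|\le3\sqrt\ell$, and every slope matrix $D$ over $B$ satisfies $\|D-A\|\le2\sqrt\gamma$.*

*Proof.* For $Z=u_m(0)^\top x_i$ and real $\xi$,

$$\mathbb E\,e^{\xi a_{km}\phi(Z)}=\mathbb E\cosh(\xi\phi(Z))\le\mathbb E\cosh(\xi Z)\le e^{\xi^2/2}.$$

By independence and Chernoff's bound, $|f_k(u(0),x_i)|>2\sqrt\ell$ has probability at most $2e^{-2\ell}$.

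Call neuron $m$ *fragile* for $x_i$ if $|u_m(0)^\top x_i|\le\gamma\|x_i\|$. This has probability at most $\gamma$. By Hoeffding's inequality, more than $2\gamma M$ neurons are fragile for $x_i$ with probability at most $e^{-2\gamma^2M}\le e^{-2\ell}$. Here we may assume $\gamma\le1$, since otherwise the event is impossible.

Over all $i$ and $k$, these bad events have total probability at most $3P^2e^{-2\ell}\le\delta$. Suppose none occurs. Then $\|F(u(0))\|\le2\sqrt\ell+1\le3\sqrt\ell$.

At any point of $B$, at most $\ell/\gamma^3=\gamma M$ neurons are farther than $\gamma$ from their initial values. Fix $i$ and $u,v\in B$. Apart from at most $4\gamma M$ exceptions, a neuron is not fragile for $x_i$ and is within $\gamma$ of its initial value at both $u$ and $v$. Its preactivation then has the same strict sign at $u(0)$, $u$ and $v$, so $\theta_{im}$ has its initial value. Row $(i,k)$ of $D-A$ therefore has squared norm at most $4\gamma w_{ik}$. Summing over rows gives $\|D-A\|^2\le4\gamma$. ∎

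The rest is deterministic. For $\lambda>0$, set

$$\alpha=\frac{\sqrt\lambda}{10}\le\frac1{10},\qquad h=\frac{2\eta_{\rm agg}\eta_{\rm local}t}{C'},\qquad B(u)=\Big\{v:\|v-u\|\le\frac{\|F(u)\|}{4\alpha}\Big\}.$$

Note that $B(u)$ contains every point within $\alpha\|F(u)\|$ of $u$.

**Lemma 3.4** (One round). *Suppose that $4\eta_{\rm local}t\le\alpha$ and $2h\le\alpha$, and that every slope matrix over $B(u)$ is within $\alpha$ of $A$. Then*

$$\|F(u^+)\|^2\le(1-h\lambda/2)\,\|F(u)\|^2\qquad\text{and}\qquad B(u^+)\subseteq B(u).$$

*Proof.* Write $z=F(u)$ and $\rho=\|z\|$. If $\rho=0$ nothing moves, so assume $\rho>0$. By induction on $\tau\le t$,

$$\|u_c(\tau)-u\|\le4\eta_{\rm local}\tau\|z_c\|\le\alpha\|z_c\|.\tag{6}$$

Indeed, (6) gives $\|F_c(u_c(\tau))\|\le2\|z_c\|$, so by (4) the next step has length at most $4\eta_{\rm local}\|z_c\|$.

Stack the residuals $F_c(u_c(\tau))$ of all centers into $z(\tau)$, and the matrices $D_c(u_c(\tau),u_c(\tau))$ into $D(\tau)$. By (6), $\|z(\tau)-z\|\le\alpha\rho$, and $D(\tau)$ is a slope matrix over $B(u)$. The round is

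$$u^+=u-hb,\qquad b=\frac1t\sum_{\tau=0}^{t-1}D(\tau)^\top z(\tau).$$

Each summand differs from $A^\top z$ by $D(\tau)^\top(z(\tau)-z)+(D(\tau)-A)^\top z$. Hence $\|b-A^\top z\|\le2\alpha\rho$, and (5) gives

$$8\alpha\rho\le\|b\|\le2\rho.\tag{7}$$

In particular, $\|u^+-u\|\le\alpha\rho$. So $D=D(u,u^+)$ is also a slope matrix over $B(u)$, and

$$\|D^\top z-b\|\le3\alpha\rho\le\tfrac38\|b\|.$$

Thus $\langle D^\top z,b\rangle\ge\frac58\|b\|^2$. Using (4) and $h\le\frac14$, we get

$$\|F(u^+)\|^2=\|z-hDb\|^2\le\rho^2-\tfrac54h\|b\|^2+h^2\|b\|^2\le\rho^2-h\|b\|^2.\tag{8}$$

By (7), $\|b\|^2\ge0.64\,\lambda\rho^2$, which proves the first claim. Also, (8) and (7) give

$$\rho-\|F(u^+)\|\ge\frac{h\|b\|^2}{2\rho}\ge4\alpha\|u^+-u\|.$$

So the radius of the ball shrinks by at least the distance its center moves. This proves the second claim. ∎

**Theorem 3.5** (Convergence). *Let $g=f$, with any fixed weights $w_{ik}$. With probability at least $1-\delta$, the bound (2) holds whenever $\lambda>0$ and*

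$$M\ge\Big(\frac{400\,\omega}{\lambda}\Big)^4\log\frac{2P}\delta,\qquad \eta_{\rm local}\,t\,\max\{1,\eta_{\rm agg}\}\le\frac{\sqrt\lambda}{40\,\omega^{3/2}}.\tag{9}$$

*In particular, for $\epsilon\in(0,1)$, we have $\mathcal L(u(R))\le\epsilon\,\mathcal L(u(0))$ after $R=\big\lceil 2C\log(1/\epsilon)/(\lambda\eta_{\rm local}\eta_{\rm agg}t)\big\rceil$ rounds.*

*Proof.* Divide the weights by $\omega$ and multiply $\eta_{\rm local}$ by $\omega$. This preserves the iterates, (2) and (9), so assume $\omega=1$.

Work on the event of Lemma 3.3, whose definition does not involve the random number $\lambda$. Condition (9) gives $2\sqrt\gamma\le\alpha$, $4\eta_{\rm local}t\le\alpha$ and $2h\le\alpha$. The ball $B(u(0))$ has radius at most $3\sqrt\ell/(8\sqrt\gamma)$, so it lies in $B$. By induction, Lemma 3.4 applies in every round and keeps $B(u(r))$ inside $B$. Each round multiplies the loss by at most $1-h\lambda/2$. Since $C'\le2C$, this gives (2). ∎

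**Corollary 3.6** (The parameters of FedMT). *For the weights (3) and $\lambda>0$, conditions (1) imply (9), with constants depending only on $\sum_kq_k$ and the bound on $\eta_{\rm agg}$. The dependence on $\sum_kq_k$ disappears if the columns of $Q$ sum to one and $N\ge CJ$.*

The last two conditions hold, for example, for nested label spaces when every client sees each of its $J$ classes.

*Proof.* Since $T\mathbf 1=\mathbf 1$, we have $\sum_kp_k=K$. Therefore

$$\omega=C\sum_kq_k+K\le\max\Big\{1,\sum_kq_k\Big\}\,P.$$

If the columns of $Q$ sum to one, then $\sum_kq_k=\mathbf 1_J^\top QQ^+\mathbf 1_J\le J$, because $QQ^+$ is an orthogonal projection. If also $N\ge CJ$, then $\omega\le P$.

The width condition follows. For the step size, $\kappa\ge1$ and $\lambda\le\operatorname{tr}G(0)\le\omega$ give

$$\frac{\lambda}{\kappa P^2}\le\Big(\frac\omega P\Big)^2\frac{\sqrt\lambda}{\omega^{3/2}}.\qquad∎$$

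It remains to account for the softmax in the printed statement. The following is proved in Appendix A.1.

**Proposition 3.7** (Softmax outputs). *Let $g=\operatorname{softmax}(f)$.*

1. *The kernel $G(0)$ is always singular, so $\lambda\le0$ and $\kappa=\infty$. Thus (1) admits no positive step size, and the literal theorem holds vacuously.*
2. *Suppose the weights are nonnegative, and positive on the server. For every width, initialization and choice of fixed step sizes, $\sum_r\sqrt{\mathcal L(u(r))}=\infty$. Thus (2) fails if $\lambda$ is replaced by any positive number and the step sizes are positive.*

## 4 Conclusion

Near initialization, all slope matrices are close to one fixed matrix, even when their rows come from different centers. A communication round therefore decreases the loss as a gradient step would, and this decrease keeps the iterates near initialization. This gives the width, step size and rate claimed for FedMT, for the squared loss on the network outputs. For softmax outputs with hard labels, linear convergence to zero is impossible.

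## Appendix A: Why the Two Corrections Are Needed

Nothing in this appendix is used in the convergence proof.

### A.1 Proof of Proposition 3.7

(1) Since $\sum_kg_k=1$, we have $\sum_k\nabla g_k(u(0),x_i)=0$. The $K$ rows of $G(0)$ belonging to any one sample therefore sum to zero. The same holds for the kernel printed in Eq. (7) of FedMT, whose weights do not depend on the class index of the row.

(2) Define $F$ with $g$ in place of $f$. The softmax has bounded derivative, so for some $\beta<\infty$ each $F_c$ is $\beta$-Lipschitz and $\|\nabla\widehat R_c\|\le\beta\|F_c\|$ everywhere. A local step multiplies $\|F_c\|$ by at most $1+\eta_{\rm local}\beta^2$. Summing the step lengths in a round gives

$$\|u(r+1)-u(r)\|\le\beta'\sqrt{\mathcal L(u(r))},$$

with $\beta'$ independent of $r$. If the series in the proposition converged, $u(r)$ would converge to a point of zero loss. No such point exists, because a one-hot server label has a zero entry and every softmax entry is positive. ∎

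### A.2 Normalization of the Kernel

Eq. (7) of FedMT omits the factors $1/N_c$ and $1/(nK)$ that appear in its loss. Keeping them in the loss alone makes (2) false for $g=f$.

To see this, take orthonormal inputs, nested label spaces, $T=I$, $N_c=nK$ and $t=1$. Rows of a slope matrix belonging to different samples are orthogonal. With the weights (3), its squared norm is therefore at most $\max_i\sum_kw_{ik}\le1/n$. By (4), $\|F(u^+)-F(u)\|\le(h/n)\|F(u)\|$, so a round multiplies the loss by at least $1-2h/n$. Hence (2) requires $\lambda\le8/n$.

As $M\to\infty$, however, the unnormalized kernel tends almost surely to a diagonal matrix with entries $q_k/2$ and $p_k/2$. These are all at least $1/(2K)$, which is a contradiction when $n>16K$.

One may instead drop the factors from both the loss and the kernel. Theorem 3.5 covers this convention too, with $\omega=N\sum_kq_k+nK^2$. It again gives (2) under (1), with constants that now also depend on $K$.
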